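# Optimal density estimation for polynomial images of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning the law of $p(X)$ in total variation distance, where $X$ is an unknown log-concave random vector in $\mathbb R^n$ and $p:\mathbb R^n\to\mathbb R^d$ is an unknown polynomial map of degree at most $k$. Here $d$ and $k$ are constants, $n$ is arbitrary, and the law may be singular or arbitrarily close to singular. We determine the exponent of the sample complexity. For every $k\ge2$, the number of samples needed for error $\epsilon$ is $(1/\epsilon)^{(d+5)/2+o(1)}$ if $d\ne2$, and $(1/\epsilon)^{18/5+o(1)}$ if $d=2$. The upper bound is noise-tolerant, and the lower bound holds for quadratic images of convex bodies. We also give a noise-tolerant polynomial-time algorithm that uses $O(1/\epsilon^{d+2+\gamma})$ samples, for any constant $\gamma>0$. Both upper bounds rest on a structure theorem: in suitable semialgebraic coordinates of bounded complexity, every such law is $\epsilon$-close to a function whose shift-invariance constant is $\epsilon^{-\gamma}$.

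## 1 Introduction

Many low-dimensional distributions arise as a few statistics of a large number of hidden variables. When the statistics are linear, the cost of learning often does not depend on how many hidden variables there are. This holds for sums of independent bounded integer random variables [DDOST13], and for linear images of convex bodies, which are log-concave [DKS17]. De, Long and Servedio [DLS18] traced the efficient learnability of the latter to *shift-invariance*: after an affine normalization, a log-concave density $f$ on $\mathbb R^d$ satisfies $\|f(\cdot+v)-f\|_1=O_d(|v|)$.

Nonlinear statistics break this property in two ways. Let $X_1,X_2$ be independent standard Gaussians. A shift by $v$ changes the law of $X_1^k$ by about $|v|^{1/k}$, so smoothness deteriorates with the degree. Worse, the law of $(X_1,X_1^2+\tau X_2)$ has a well-conditioned covariance matrix, but is nearly disjoint from its vertical shift by any amount much larger than $\tau$. So no modulus of shift-invariance holds uniformly after affine normalization. We show that nonlinear coordinates repair both defects, and we use this to find the optimal learning rate.

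**The distributions we study.** Let $\mathcal P(d,k)$ be the set of laws of $p(X)$, where $n$ is any positive integer, $X$ is log-concave in $\mathbb R^n$, and $p:\mathbb R^n\to\mathbb R^d$ is polynomial of degree at most $k$. Thus $\mathcal P(d,1)$ is the class of log-concave distributions. For larger $k$, the class contains the joint law of any $d$ polynomials of degree $k$ in a Gaussian vector, or in a uniform point of a convex body.

**The learning model.** The learner receives independent draws from an arbitrary distribution $\nu'$ on $\mathbb R^d$. It does not see $X$, $p$ or $n$. We put
$$\mathrm{opt}=\inf_{\nu\in\mathcal P(d,k)}d_{\rm TV}(\nu,\nu').$$
Huber contamination at rate $\epsilon$ is a special case of $\mathrm{opt}\le\epsilon$.

### 1.1 Results

Define
$$\alpha_d=\max\Big\{\frac{d+1}2,\ \frac{4d}{d+3}\Big\}.$$
Then $\alpha_d+2=(d+5)/2$ for $d\ne2$, and $\alpha_2+2=18/5$.

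**Theorem 1.** *Fix $d,k$ and $\gamma>0$. There is a learner that takes $O(\epsilon^{-\alpha_d-2-\gamma})$ draws from $\nu'$ and, with probability at least $9/10$, outputs $\hat\nu$ with $d_{\rm TV}(\hat\nu,\nu')\le3\,\mathrm{opt}+\epsilon$.*

**An efficient algorithm.** The learner of Theorem 1 searches an exponentially large set. In polynomial time, we attain for every degree the sample exponent that [DLS18] obtained for $k=1$, up to $\gamma$. The model of real computation is specified in Section 6.

**Theorem 2.** *Fix $d,k$ and $\gamma>0$. There is an algorithm that takes $O(\epsilon^{-d-2-\gamma})$ draws, runs in time $\mathrm{poly}(1/\epsilon)$, and with probability at least $9/10$ outputs a sampler for a distribution $\hat\nu$ with $d_{\rm TV}(\hat\nu,\nu')\le6\,\mathrm{opt}+\epsilon$.*

**A matching lower bound.** The exponent in Theorem 1 is optimal in every dimension and for every $k\ge2$.

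**Theorem 3.** *Learning $\mathcal P(d,2)$ to error $\epsilon$ with probability $9/10$ requires $\tilde\Omega(\epsilon^{-\alpha_d-2})$ draws. This holds even without noise, and even if $X$ is uniform on a convex body of dimension $O(\log(1/\epsilon))$.*

For $k=1$ the optimal exponent is $(d+4)/2$ [KDR19]. So the exponent jumps between degrees one and two, and never changes again.

The hidden constants in Theorems 1 and 2, and the degree of the polynomial running time, depend on $d,k,\gamma$ and are very large. For $d\ge2$ we do not know whether the optimal sample exponent can be attained in polynomial time.

### 1.2 Our approach

We first embed $\mathbb R^d$ by all monomials up to a suitable constant degree, and normalize their second moments. A dimension count shows that this rules out the near-degeneracy seen in the parabola example.

Section 3 treats a bounded number $M$ of hidden variables. Using a theorem of Kane, we write the embedded map as $h\circ q$ plus a tiny error, where $q$ is almost never close to singular. The number of variables of $h$ does not depend on $M$. In any coordinates *adapted* to $h$, the distribution is close to a mixture of well-behaved images of convex sets.

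Section 4 removes the bound on $M$. Localization expresses a log-concave measure as a mixture of low-dimensional ones, but different components have different maps $h$, so we cannot simply average. Instead we consider all coordinate charts in which the target behaves badly. Localization shows that any constant number of them fail to be adapted to one common $h$. A Helly-type theorem then gives constantly many maps $h$ that account for *all* bad charts. Coordinates adapted to these maps must be good.

Theorem 1 follows by bounding the entropy of the resulting mixtures, and Theorem 2 by trying histograms in polynomially many coordinate systems.

**The lower bound.** A convex body of dimension $s+d$ can store $2^s$ unrelated smooth surfaces, one in each orthant, and a quadratic map superimposes them. We perturb these surfaces by small bumps. In the plane it pays to use many slopes, which explains the exponent $18/5$.

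### 1.3 Related work

The closest earlier results concern smoothness. Kosov [Kos18] proved that nonconstant members of $\mathcal P(1,k)$ have $L_1$ smoothness of order $1/k$, with a bound depending only on $k$ and the variance. Standard smoothing then gives sample exponent $k+2$, whereas the optimal exponent is $3$. For vectors, Bogachev, Kosov and Zelenov [BKZ18] treated Gaussian $X$. Kosov and Zhukova [KZ26] proved smoothness of order $1/(d(k-1)+1)$ for absolutely continuous members of $\mathcal P(d,k)$. By the parabola example, the constants in such bounds must depend on a non-degeneracy parameter. Even when that parameter is bounded, smoothing at this order gives exponent $d^2(k-1)+d+2$. Chen, Li, Li and Zhang [CLLZ22] learn polynomial transformations in a different regime, with a Gaussian seed, many outputs and randomly perturbed coefficients.

Several of our tools are borrowed.

- Localization is used for polynomial images in [Kos18].
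- Lemma 13 is a variant of the decompositions in [Kan12, Kan14, DKKLZ24], and its proof follows Kane's scheme.
- Lemma 18 is a case of Matoušek's $(p,q)$-theorem [Mat04], proved by the method of [AK92].
- The embedding by empirical orthonormal polynomials appears in [PPL21].
- Controlling near-critical values through semialgebraic sections goes back to Yomdin [Yom83].
- Gaussian methods for the entropy of convex hulls are standard, see [Gao01], and the overlap estimate in Section 7 is Córdoba's [Cór77].

## 2 Preliminaries

Fix $d,k$ and $\gamma\in(0,1)$. Constants may depend on these, and $\epsilon$ is sufficiently small. We write $Q_m=[-1,1]^m$. For a matrix $B$, $\sigma_j(B)$ is its $j$th largest singular value and $B^+$ is its pseudoinverse.

### 2.1 Shift-invariance, log-concavity and polynomials

Following [DLS18], call $g$ *$c$-shift-invariant* if $\|g(\cdot+v)-g\|_1\le c|v|$ for all $v$. Let $\Pi_L$ denote averaging over the cells of the partition of $Q_e$ into $L^e$ equal cubes. If $g$ is supported in $Q_e$ and is $c$-shift-invariant, then averaging over shifts of length $O(1/L)$ gives
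$$\|g-\Pi_Lg\|_1=O(c/L).\tag{1}$$

**Fact 4** ([LV07], [Kos18]). *An isotropic log-concave density on $\mathbb R^n$ is at least $c$ on the centered ball of radius $c$, and at most $Ce^{-c|x|}$ everywhere. Here $c,C>0$ depend only on $n$.*

**Fact 5** ([CW01]). *If $X$ has a log-concave density and $w\ne0$ has degree at most $j$, then $\Pr[|w(X)|\le t(\mathbb E\,w(X)^2)^{1/2}]\le Cjt^{1/j}$, with $C$ absolute.*

**Fact 6** (localization, [FG06]). *Let $X$ be log-concave with bounded support, and let $\varphi_1,\dots,\varphi_T$ be continuous. There is a log-concave $X'$, supported in an affine subspace of dimension at most $2T$, with $\mathbb E\varphi_i(X')=\mathbb E\varphi_i(X)$ for all $i$.*

A *form* is a homogeneous polynomial. We give forms the Euclidean norm $\|\sum c_ax^a\|^2=\sum a!\,c_a^2$. This is the Gaussian $L_2$ norm of the top Hermite component. Taking leading forms in [Kan12, Proposition 11] gives the following.

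**Fact 7** (Kane). *For all $j,B$ and $c>0$ there is $C$, independent of $n$, with the following property. Let $P$ be a polynomial on $\mathbb R^n$ of degree $j\ge1$ with leading form $P_j$. Suppose that for a standard Gaussian vector $Z$,*
$$\mathbb EP(Z)^2\le1,\qquad \Pr[|\nabla P(Z)|<\tau]>\tau^B.$$
*Then $P_j=\sum_ia_ib_i+w'$, with at most $C$ products. Here $a_i,b_i$ are forms of positive degrees adding to $j$, and*
$$\|a_i\|\|b_i\|\le C\tau^{-c}\|P_j\|,\qquad\|w'\|\le C\tau^{1-c}.$$

### 2.2 Semialgebraic sets

A set has *complexity* at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities, of degree at most $b$, in at most $b$ variables. The coefficients are arbitrary reals. The complexity of a map is that of its graph. We use four standard facts, see [BPR06].

**(S1)** An object defined from objects of bounded complexity by a first-order formula of bounded length has bounded complexity. A point can be selected from each nonempty fibre of such a set by a map of bounded complexity.

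**(S2)** Consider a map of bounded complexity on a set of dimension $e$. Outside a relatively closed subset of bounded complexity and dimension less than $e$, the set is a $C^1$ manifold and the map is $C^1$. A univariate function of bounded complexity is $C^1$ and monotone between $O(1)$ breakpoints. If a map of bounded complexity has discrete fibres, then they have size $O(1)$. Ordering each fibre lexicographically then splits the domain into $O(1)$ sets of bounded complexity on which the map is injective.

**(S3)** A relation of bounded complexity has bounded VC dimension in both arguments. Hence uniformly bounded functions of bounded complexity on $Q_e$ have $L_1$ covering numbers $u^{-O(1)}$ at small scale $u$ [Hau92].

**(S4)** Given $T$ subsets of $\mathbb R^N$ of bounded complexity, cylindrical decomposition partitions $\mathbb R^N$ into $O_T(1)$ cells, each contained in or disjoint from each given set. The complexity of an individual cell is bounded *independently of $T$* (see [CEGS91]).

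### 2.3 Polynomial isotropic position

Choose $k_0$ so large that
$$\binom{k_0+e}{e}>\binom{kk_0+e-1}{e-1}\qquad(1\le e\le d),\tag{2}$$
and put $\ell=kk_0$ and $m_0=\binom{k_0+d}{d}$.

**Lemma 8.** *If a polynomial map $F$ has degree at most $\ell$, and $DF$ has rank at most $j$ everywhere, then the coordinates of $F$ span a space of dimension at most $\binom{\ell+j}{j}$.*

*Proof.* We may assume that the rank equals $j$ at some point. By the constant rank theorem, some $j$-dimensional affine subspace $S$ through this point has $F(S)$ containing the image of an open set. A linear combination of the coordinates that vanishes on $S$ therefore vanishes identically. So restriction to $S$ is injective on the span. ∎

A *batch* $y_1,\dots,y_{m_0}\in\mathbb R^d$ defines a semidefinite inner product
$$\langle w,w'\rangle=\frac1{m_0}\sum_iw(y_i)w'(y_i)$$
on polynomials of degree at most $k_0$. Let $V$ be the common zero set of its null space. Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be an orthonormal basis modulo the null space, and put $W=\Phi(V)$. These objects have bounded complexity. On $V$ each coordinate function is a linear combination of the $\Phi_j$, so $\Phi:V\to W$ is a bijection with a linear inverse.

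The batch is *good for $\nu$* if, for all $w$ of degree at most $k_0$,
$$\kappa^{-1}\langle w,w\rangle\le\mathbb E_\nu w^2\le\kappa\langle w,w\rangle .$$
The constant $\kappa$ is supplied by the next lemma. When $\nu$ is the law of $p(X)$, we always restrict to the affine hull of $X$, so that $X$ has a density.

**Lemma 9.** *Let $\nu\in\mathcal P(d,k)$ be the law of $p(X)$, and let $e$ be the maximum rank of $Dp$. If $d_{\rm TV}(\nu,\nu')\le1/2$, then a batch drawn from $\nu'$ is good for $\nu$ with probability at least $4^{-m_0}$. For a good batch, $F=\Phi\circ p$ maps $\mathbb R^n$ into $W$, $\dim W=e$, and $N\ge\binom{k_0+e}e$. Moreover, $F(X)$ almost surely avoids any given semialgebraic set of dimension less than $e$.*

*Proof.* Let $\phi$ be a vector listing an $L_2(\nu)$-orthonormal basis of the polynomials of degree at most $k_0$. Let $N'\le m_0$ be its length. For each unit vector $a$, Fact 5 and Markov's inequality show that the event $\{|a\cdot\phi|\ge c,\ |\phi|\le C\}$ has $\nu$-probability at least $3/4$. Its $\nu'$-probability is at least $1/4$.

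So with probability at least $4^{-m_0}$, all $\phi(y_i)$ have norm at most $C$, and each of the first $N'$ is at distance at least $c$ from the span of its predecessors. Then $\sum_i\phi(y_i)\phi(y_i)^\top$ has trace $O(1)$ and determinant $\Omega(1)$. This gives goodness.

For a good batch, $w$ is null exactly when $w\circ p\equiv0$. Hence $p(\mathbb R^n)\subseteq V$. By Lemma 8 and (2), any $e+1$ coordinates of $p$ satisfy a nonzero polynomial relation of degree at most $k_0$. Every projection of $V$ to $e+1$ coordinates thus lies in a hypersurface, and $\dim V=e$. Some $e$ coordinates of $p$ are algebraically independent, which gives the bound on $N$.

Finally, $DF$ has rank $e$ on a dense open set. The preimage of a semialgebraic set of smaller dimension is therefore semialgebraic with empty interior, and so is null. ∎

Through Section 4, fix $W\subseteq\mathbb R^N$ arising from a batch, with $e=\dim W\ge1$ and $N\ge\binom{k_0+e}e$. Let $W^\circ$ be the set of points near which $W$ is a $C^1$ submanifold of dimension $e$.

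**Definition 10.** A *model* is a pair $(X,F)$, where $X$ has a log-concave density on some $\mathbb R^n$, the map $F:\mathbb R^n\to W$ is polynomial of degree at most $\ell$, and
$$(2\kappa)^{-1}I\preceq\mathbb E\,F(X)F(X)^\top\preceq2\kappa I.$$
A *chart* is a semialgebraic $C^1$ diffeomorphism $\Psi:O\to U$, where $O$ is open in $W^\circ$ and $U\subseteq Q_e$ is open in $\mathbb R^e$. An *atlas* is a finite set of charts with disjoint domains that cover $W$ up to a set of dimension less than $e$.

For $\varphi\in C_c(U)$, we extend $\varphi\circ\Psi$ by zero to a continuous function on $W$.

### 2.4 A useful family of shift-invariant functions

**Definition 11.** The family $\mathcal G_b$ consists of the functions
$$g=\mathbf 1_U\cdot(\mathbf 1_C\circ\chi)\cdot|\det D\chi|.$$
Here $U\subseteq Q_e$ is open, $C\subseteq Q_e$ is any convex set, and $\chi:U\to Q_e$ is an injective $C^1$ map of complexity at most $b$ with $\|D\chi\|\le1$. Let $\mathcal K_b$ be the closed convex hull of $\mathcal G_b$ in $L_1$.

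These functions take values in $[0,1]$, and $0\in\mathcal G_b$.

**Lemma 12.** *Every function in $\mathcal K_b$ is $O_b(1)$-shift-invariant. The family $\mathcal G_b$ has an $L_1$ $u$-net whose size has logarithm $O_b(u^{-(e-1)/2}+\log(1/u))$.*

*Proof.* Put $j=|\det D\chi|$, and extend $j$ and $\chi$ by zero outside $U$. Since $\chi$ is injective, every $\rho\ge0$ satisfies
$$\int j\cdot(\rho\circ\chi)\le\int\rho.\tag{3}$$
Let $\rho$ be a mollification of $\mathbf 1_C$. Then $0\le\rho\le1$, and $\int|\nabla\rho|=O(1)$ because $C$ has bounded perimeter. By (S2), the variation of $j\cdot(\rho\circ\chi)$ on an axis-parallel line is at most $O_b(1)$ plus the integral of $j\cdot(|\nabla\rho|\circ\chi)$ on that line. Integrating over lines and using (3) proves shift-invariance along the axes, hence in every direction. By (3) we can pass to the limit $\rho\to\mathbf 1_C$. The bound then passes to the closed convex hull.

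By (S3), there are $u^{-O_b(1)}$ admissible maps $\chi'$ such that every $\chi$ has one with $\|\chi-\chi'\|_1+\|j-j'\|_1\le u^2$. Then $|\chi-\chi'|\le u$ outside a set of volume $u$. By (3), replacing $\chi$ with $\chi'$ changes $g$ in $L_1$ by at most
$$u^2+u+\mathrm{vol}\{x:\mathrm{dist}(x,\partial C)\le u\}=O(u).$$
Replacing $C$ with $C'$ changes $g$ by at most $\mathrm{vol}(C\triangle C')$. Convex subsets of $Q_e$ have a $u$-net of the stated size in this metric [Bro76]. ∎

## 3 A restricted problem: boundedly many hidden variables

In the following decomposition, it is essential that $r$ does not depend on $n$.

**Lemma 13.** *For positive integers $\ell,N,A$ there is $r$ such that the following holds for every $n$ and every $\delta<\delta_0(\ell,N,A,n)$. Let $F:\mathbb R^n\to\mathbb R^N$ have degree at most $\ell$ and coefficients bounded by $1/\delta$. Then there are $s\le r$ and polynomial maps $q:\mathbb R^n\to\mathbb R^s$ and $h:\mathbb R^s\to\mathbb R^N$, of degree at most $\ell$, such that:*

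1. *$q(Q_n)\subseteq Q_s$, and the coefficients of $h$ are bounded by $\delta^{-3}$;*
2. *the coefficients of $F-h\circ q$ are bounded by $\delta^A$;*
3. *$\sigma_s(Dq)=\Omega_n(\delta^\ell)$ on $Q_n$, outside a set of volume at most $\delta^A$.*

*Proof.* We proceed in rounds $t=1,2,\dots$, and implied constants may depend on $n$ and $t$. We maintain a representation $F=h(q)+E$. Here $q$ is a list of forms of norm $O(1)$, and those of degree $j\in\{1,\dots,\ell\}$ make up *block $j$*. Every monomial of $h$ has degree at most $\ell$ when each variable is weighted by the degree of its form. The coefficients of $h$ will stay $O(\delta^{-2})$. Initially $q$ lists the nonconstant homogeneous parts of $\delta F$, the map $h$ is affine, and $E=0$.

*Cleaning.* At the start of a round, apply an orthogonal change of variables within each block to make its forms pairwise orthogonal. Delete the forms of norm below $\delta^{A+3}$, setting their variables to zero in $h$. This changes the coefficients of $E$ by $O(\delta^{A+1})$.

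Let $\bar q$ list the remaining $s$ forms, normalized to norm one. If $s=0$, or if $\sigma_s(D\bar q)\ge\delta^\ell$ outside a subset of $Q_n$ of volume $\delta^A$, we stop. Dividing $\bar q$ by a constant and rewriting $h$ accordingly gives the lemma.

*Finding a form that factors.* Otherwise, use a $\delta^\ell$-net of the unit sphere in $\mathbb R^s$. It gives a unit vector $a$ such that $|\nabla(a\cdot\bar q)|=O(\delta^\ell)$ on a subset of $Q_n$ of volume $\Omega(\delta^{A+\ell s})$.

Write $a^{(j)}$ for the part of $a$ in block $j$. Choose $j$ to maximize $|a^{(j)}|\delta^{-j}$, and put $\lambda=|a^{(j)}|$. Then $\lambda=\Omega(\delta^{\ell-1})$, and $|a^{(i)}|\le\delta\lambda$ for $i>j$. So
$$P=\sum_{i\le j}a^{(i)}\cdot\bar q^{(i)}$$
has gradient $O(\delta\lambda)$ on the same set. Its leading form is $\lambda w$, where $w$ is a unit form in the span of block $j$.

Apply Fact 7 to a constant multiple of $P$, with $\tau=\Theta(\delta\lambda)$, $B=A+\ell s+1$ and $c=2^{-t}/(4\ell^2)$. We obtain
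$$w=\sum_i\beta_ia_ib_i+w',\qquad|\beta_i|=O(\delta^{-c\ell}),\qquad\|w'\|=O(\delta^{1-c\ell})\le\delta^{1/2}.$$
The $a_i,b_i$ are unit forms of degree less than $j$, and their number is bounded in terms of $t,s,\ell,A$ alone.

*Updating.* Append the $a_i,b_i$ to the list. Replace each form $f$ of block $j$ by $f'=f-\langle f,w\rangle(w-w')$, and substitute
$$f=f'+\langle f,w\rangle\sum_i\beta_ia_ib_i$$
into $h$. This preserves $h(q)$ and the bound on weighted degrees. It multiplies the bound on the coefficients of $h$ by $O(\delta^{-2^{-t}/4})$, so they stay $O(\delta^{-2})$.

On the span of block $j$, the map $f\mapsto f'$ sends $w$ to $w'$ and fixes the orthogonal complement of $w$. It therefore multiplies the volume of the parallelepiped spanned by the block by at most $\delta^{1/2}$.

*Termination.* After cleaning, let $s_j$ be the size of block $j$ and let $v_j$ be this volume. Then $\delta^{(A+3)s_j}\le v_j\le\delta^{-1}$. Put
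$$m_j=\lfloor2\log_{1/\delta}v_j\rfloor+2(A+3)s_j\ge0.$$
An update at degree $j$, followed by cleaning, leaves higher blocks unchanged. It either decreases $s_j$, or preserves $s_j$ and decreases $m_j$. Hence $(s_\ell,m_\ell,\dots,s_1,m_1)$ decreases lexicographically.

In round $t$, the entries of this vector are bounded in terms of $t,\ell,N,A$ alone. Decreasing sequences obeying these bounds form a finitely branching tree with no infinite path. By König's lemma its depth is finite, and the tree does not depend on $n$ or $\delta$. This bounds the number of rounds and $s$. Finally, choose $\delta_0$ so that the estimates above hold for that many rounds. ∎

Now set
$$\delta=\epsilon^{\gamma/(d\ell+1)},\qquad\eta=\epsilon^{d\ell+1}.$$
Choose a constant integer $A$ with $\delta^A\le\epsilon\eta$, and take $r$ from Lemma 13. Let $\mathcal H$ be the set of maps
$$H:\mathbb R^r\times\mathbb R^N\to\mathbb R^N,\qquad H(u,u')=h(u)+\eta u',$$
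where $h$ has degree at most $\ell$ and its coefficients are integer multiples of $\epsilon\eta$ bounded by $\epsilon^{-4}$. Then $|\mathcal H|=\epsilon^{-O(1)}$, and $DH$ is everywhere surjective.

**Definition 14.** A chart $\Psi:O\to U$ is *adapted* to $H$ if
$$|DH(a)^+v|\le d^2(r+N)\,|D\Psi(y)v|$$
for all $y\in O$, all $v\in T_yW$, and all $a\in Q_{r+N}$ with $H(a)=y$.

Write $\mathcal G_b(U)$ for the members of $\mathcal G_b$ that vanish outside $U$.

**Lemma 15.** *For all $M,b_0$ there are $b,C_0$ such that the following holds for sufficiently small $\epsilon$. For every model $(X,F)$ with $n\le M$, there is $H\in\mathcal H$ such that every chart $\Psi:O\to U$ of complexity at most $b_0$ adapted to $H$ satisfies*
$$\mathbb E\,\varphi(\Psi(F(X)))\le\epsilon^{-\gamma}\sup_{g\in\mathcal G_b(U)}\int\varphi g+C_0\epsilon\tag{4}$$
*for all $\varphi\in C_c(U)$ with $|\varphi|\le1$.*

*Proof.* Constants here may depend on $M$ and $b_0$.

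*Non-degeneracy.* Make $X$ isotropic by an affine change of variables. By Fact 4, on polynomials of bounded degree the $L_2$ norm under $X$ is equivalent to the coefficient norm. So $F$ lies in a fixed compact set of maps with linearly independent coordinates.

Let $J$ be the sum of the squares of the $e\times e$ minors of $DF$. By Lemma 8 and (2), $J\not\equiv0$ for every map in this compact set. Hence $\mathbb EJ(X)^2=\Omega(1)$, and Fact 5 gives
$$\Pr[J(X)<\epsilon^{2d\ell}]=O(\epsilon).$$

Replace $X$ by $X/R$ and $F$ by $F(R\,\cdot)$, where $R=\Theta(\log(1/\epsilon))$. This only increases $J(X)$. Now $X\in Q_n$ with probability at least $1-\epsilon$, its density is $O(R^n)$, and the coefficients of $F$ are $O(R^\ell)\le1/\delta$. Since $F$ maps into $W$, the rank of $DF$ is at most $e$, so $J=\prod_{i\le e}\sigma_i(DF)^2$. Thus $\sigma_e(DF(X))\ge\eta$ with probability $1-O(\epsilon)$.

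Apply Lemma 13, round the coefficients of $h$ to multiples of $\epsilon\eta$, and pad $h$ with unused variables. This defines $H\in\mathcal H$. The error $E=F-h\circ q$ has coefficients $O(\epsilon\eta)$, so $|E|\le\eta$ and $\|DE\|\le\eta$ on $Q_n$. For a suitable constant $c>0$, the set
$$\Gamma=\{x\in Q_n:\ \sigma_e(DF(x))\ge\eta,\ \ \sigma_s(Dq(x))\ge c\delta^\ell\}$$
has bounded complexity and probability $1-O(\epsilon)$.

*Lifting shifts.* Let $\Psi$ be adapted to $H$, and put $G=\Psi\circ F$. Take $x\in\Gamma$ with $y=F(x)\in O$. Let $\zeta\in\mathbb R^e$ be a unit vector, and put $v=D\Psi(y)^{-1}\zeta$.

The point $a=(q(x),0,E(x)/\eta)$ lies in $Q_{r+N}$ and satisfies $H(a)=y$. By adaptedness,
$$v=Dh(q(x))\xi+\eta\xi'\qquad\text{with }|\xi|,|\xi'|=O(1).$$
Choose $u_1$ with $Dq(x)u_1=\xi$ and $|u_1|=O(\delta^{-\ell})$. The residual
$$v-DF(x)u_1=\eta\xi'-DE(x)u_1$$
has norm $O(\eta\delta^{-\ell})$. It lies in $T_yW$, which is the range of $DF(x)$. As $\sigma_e(DF(x))\ge\eta$, it equals $DF(x)u_2$ for some $u_2$ of norm $O(\delta^{-\ell})$. Then $DG(x)(u_1+u_2)=\zeta$. We conclude that
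$$\sigma_e(DG)=\Omega(\delta^\ell)\qquad\text{on }\Gamma\cap F^{-1}(O).$$

*Slicing.* Partition this set according to a set $I$ of $e$ columns of $DG$ whose minor is largest in absolute value. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So the square submatrix satisfies $\|(D_IG)^{-1}\|\le K$, where $1\le K=O(\delta^{-\ell})$.

Fix $I$ and the coordinates of $x$ outside $I$. By (S2), up to a null set the resulting slice splits into $O(1)$ open sets $S\subseteq Q_e$ on which $G$ is injective. On each of them, $G$ has a $C^1$ inverse $\chi$ of bounded complexity with $\|D\chi\|\le K$. For convex $C\subseteq Q_e$, a change of variables gives
$$\int_{S\cap C}\varphi\circ G=K^e\int\varphi g,$$
where $g\in\mathcal G_b(U)$ is built from $\chi/K$ and $C/K$.

On the slice, the density of $X$ is $\int_0^{O(R^n)}\mathbf 1_{C_t}\,dt$, where its superlevel sets $C_t$ are convex. Integrate over $t$ and over the fixed coordinates, and sum over $I$. The contribution of $\Gamma$ to the left side of (4) is at most $O(R^nK^e)\sup_g\int\varphi g$. This supremum is nonnegative, and
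$$O(R^nK^e)\le\delta^{-d\ell-1}=\epsilon^{-\gamma}.$$
The complement of $\Gamma$ contributes $O(\epsilon)$. ∎

## 4 Shift-invariant coordinates for distributions in $\mathcal P(d,k)$

Suppose the batch is good for $\nu$. For a chart $\Psi:O\to U$, let $f_\Psi$ be the density of the image under $\Psi$ of the restriction of $\Phi_*\nu$ to $O$. It exists because $\Psi\circ\Phi\circ p$ has rank $e$ almost everywhere on its domain.

**Theorem 16.** *There is a constant $b=b(d,k,\gamma)$ such that $W$ and $\epsilon$ determine a list of at most $\epsilon^{-b}$ atlases, each with at most $b$ charts of complexity at most $b$, with the following property. For every $\nu\in\mathcal P(d,k)$ for which the batch is good, some atlas in the list satisfies*
$$\mathrm{dist}_{L_1}\big(f_\Psi,\ \epsilon^{-\gamma}\mathcal K_b\big)=O(\epsilon)$$
*for all its charts $\Psi$. In particular, each of these $f_\Psi$ is $O(\epsilon)$-close to an $O(\epsilon^{-\gamma})$-shift-invariant function.*

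### 4.1 Plan of the proof

The constants are chosen in the order $r,b_0,T,M,b$. We already have $r$. Lemma 17 gives a chart complexity $b_0$ that suffices for any number of maps $H$. This fixes a VC dimension, and hence the number $T$ in Lemma 18. Localization with $T$ test functions fixes $M$. Only then do we apply Lemma 15.

### 4.2 Two ingredients

**Lemma 17.** *There is a constant $b_0$ such that, for every $T$ and all $H_1,\dots,H_T\in\mathcal H$, there is an atlas of $O_T(1)$ charts, each of complexity at most $b_0$ and adapted to every $H_t$.*

*Proof.* Put $m=r+N$, and first consider one map $H$. For $y\in W^\circ\cap H(Q_m)$, the functionals
$$v\mapsto(DH(a)^+v)_j\qquad(a\in Q_m,\ H(a)=y,\ 1\le j\le m)$$
form a compact set spanning the dual of $T_yW$. Choose $e$ of them whose determinant is largest in absolute value. Let $a_1(y),\dots,a_e(y)$ be the corresponding points. By Cramer's rule, every functional in the set is a combination of the chosen ones with coefficients in $[-1,1]$.

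Set $a_i(y)=0$ for $y\notin H(Q_m)$. By (S1), we may take the maps $a_i:W^\circ\to Q_m$ to have bounded complexity. By (S2), they are $C^1$ outside a relatively closed set $Z_H$ of bounded complexity and dimension less than $e$. Include in $Z_H$ the boundary of $H(Q_m)\cap W^\circ$ in $W^\circ$.

At the remaining points of $H(Q_m)\cap W^\circ$, differentiating $H(a_i(y))=y$ gives $DH(a_i)\,Da_i\,v=v$. The pseudoinverse gives the shortest preimage, so $|DH(a_i)^+v|\le|Da_i\,v|$. Therefore, for every $a\in Q_m$ with $H(a)=y$,
$$|DH(a)^+v|\le\sqrt m\sum_{i=1}^e|Da_i(y)v|.\tag{5}$$

Let $\Theta$ consist of the scalar coordinates of the maps $a_i$ for all of $H_1,\dots,H_T$, together with the functions $y_j/(1+|y_j|)$. All take values in $[-1,1]$, and their differentials span each cotangent space. Apply (S4) to the following sets:

- $W^\circ$ and the sets $Z_{H_t}$;
- for each pair $\Psi,\Psi'\in\Theta^e$, the set where $|\det D\Psi|\ge|\det D\Psi'|$;
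- for each $\Psi\in\Theta^e$, the $O(1)$ sets of injectivity into which (S2) splits the set where $\Psi$ is a local $C^1$ diffeomorphism.

Each of these sets involves boundedly many of the $H_t$. So their complexities, and those of the cells, are bounded independently of $T$.

An $e$-dimensional cell contained in $W^\circ$ is open in $W^\circ$ and misses every $Z_{H_t}$. On this cell, one tuple $\Psi$ has the largest absolute Jacobian throughout, and it is a chart. By Cramer's rule, $|D\theta\,v|\le\sqrt e\,|D\Psi\,v|$ for every $\theta\in\Theta$. The right side of (5) is then at most $e^{3/2}m|D\Psi\,v|$, so $\Psi$ is adapted to each $H_t$. ∎

**Lemma 18.** *For every $v$ there is $T$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, with VC dimension and dual VC dimension at most $v$. If any $T$ members of $\mathcal F$, repetitions allowed, have a common point, then some set of at most $T$ points meets every member.*

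*Proof.* By [HW87], for any probability measure on a set system of VC dimension at most $v$, some $T=T(v)$ points meet every set of measure at least $1/2$.

Given a distribution $\pi$ on $\mathcal F$, apply this to the sets $\{S\in\mathcal F:x\notin S\}$. The $T$ selected members have a common point $x$, so $\pi\{S:x\in S\}>1/2$. By the minimax theorem, some distribution on points gives every member of $\mathcal F$ measure at least $1/2$. Apply [HW87] to that distribution. ∎

### 4.3 Proof of Theorem 16

We consider only charts of complexity at most $b_0$. They are described by boundedly many real parameters, and adaptedness is a first-order condition on those parameters and the coefficients of $H$. By (S1) and (S3), the sets
$$S_\Psi=\{H\in\mathcal H:\ \Psi\text{ is not adapted to }H\}$$
have bounded primal and dual VC dimension. Take $T$ from Lemma 18, put $M=2(T+N^2)$, and take $b,C_0$ from Lemma 15. Our list contains one atlas from Lemma 17 for each tuple in $\mathcal H^T$.

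Let $\nu$ be the law of $p(X)$, and put $F=\Phi\circ p$. Call a chart *bad* if (4) fails for $(X,F)$ and some admissible $\varphi$.

Suppose $\Psi_1,\dots,\Psi_T$ are bad, with witnesses $\varphi_1,\dots,\varphi_T$. Condition $X$ on a ball so large that the $T$ strict violations of (4) persist and the second moment condition of Definition 10 holds. Apply Fact 6 to the continuous functions $\varphi_t\circ\Psi_t\circ F$ and $F_iF_j$. We obtain a log-concave $X'$ with the same expectations, whose affine hull has dimension at most $M$. This hull is not a point, since $N\ge2$ and the second moment matrix is nonsingular.

Restricting $F$ to the hull gives a model for which all $T$ charts violate (4). So none of them is adapted to the map $H$ that Lemma 15 provides for this model. In other words,
$$S_{\Psi_1}\cap\dots\cap S_{\Psi_T}\ne\emptyset.$$

By Lemma 18, there are $H_1,\dots,H_T$ such that every bad chart fails to be adapted to at least one of them. The atlas listed for this tuple therefore has no bad chart.

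Let $\Psi:O\to U$ be one of its charts. The set $\mathcal K=\epsilon^{-\gamma}\,\overline{\rm conv}\,\mathcal G_b(U)$ is compact in $L_1$ by Lemma 12. By the minimax theorem and (4),
$$\min_{g\in\mathcal K}\|f_\Psi-g\|_1=\sup_{\varphi\in C_c(U),\,|\varphi|\le1}\ \min_{g\in\mathcal K}\int\varphi\,(f_\Psi-g)\le C_0\epsilon.$$
Enlarge $b$ to cover the number of atlases and the number and complexity of their charts. The last assertion of the theorem follows from Lemma 12. ∎

## 5 Noise-tolerant density estimation at the optimal rate

**Lemma 19.** *The set $\mathcal K_b$ has an $L_1$ $u$-net whose size has logarithm $\tilde O_b(u^{-\alpha_e})$.*

*Proof.* Let $\mathcal G'\subseteq\mathcal G_b$ be a $u$-net from Lemma 12. It suffices to cover $\mathrm{conv}\,\mathcal G'$ to within $O(u)$. Fix an integer $L\ge1$, and split each function into its images under $\Pi_L$ and $I-\Pi_L$. The first parts are bounded histograms, and have entropy $O(L^e\log(1/u))$.

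Put $\mathcal A=(I-\Pi_L)\mathcal G'$. For functions bounded by one, $\|\cdot\|_2^2\le\|\cdot\|_1$. Hence (1) shows that $\mathcal A$ has $L_2$ radius $O(L^{-1/2})$. Since $I-\Pi_L$ is an $L_2$ contraction, Lemma 12 bounds the $L_2$ entropy of $\mathcal A$ at any scale $t$ by
$$O\big(\max(t,\sqrt u)^{-(e-1)}\log(1/u)\big).$$
By Dudley's inequality [LT91], the Gaussian width of $\mathcal A$ satisfies
$$w=\tilde O\Big(\int_0^{O(L^{-1/2})}\max(t,\sqrt u)^{-(e-1)/2}\,dt\Big).$$
The convex hull of $\mathcal A$ has the same width. By Sudakov's inequality [LT91], its $L_2$ entropy at scale $u$ is $O(w^2/u^2)$. Since $\|\cdot\|_1=O(\|\cdot\|_2)$ on $Q_e$, the total entropy is $\tilde O(L^e+w^2/u^2)$.

If $e\ge3$, take $L=1$. Then $w=\tilde O(u^{-(e-3)/4})$, and the total is $\tilde O(u^{-(e+1)/2})$.

If $e\le2$, then $w=\tilde O(L^{-(3-e)/4})$. Taking $L=\lceil u^{-4/(e+3)}\rceil$ gives $\tilde O(u^{-4e/(e+3)})$. ∎

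**Fact 20** (minimum distance selection, [DL01]). *Given $L\ge2$ candidate distributions, $O(\epsilon^{-2}\log L)$ draws from $\nu'$ suffice to select, with probability $0.99$, one whose distance from $\nu'$ is at most three times the smallest such distance, plus $\epsilon$. The rule needs only to estimate, to within a small constant times $\epsilon$, the probabilities of the sets on which one candidate exceeds another.*

*Proof of Theorem 1.* We may assume $\mathrm{opt}\le1/3$. Fix $\nu\in\mathcal P(d,k)$ within $\mathrm{opt}+\epsilon$ of $\nu'$. Draw a large constant number of batches. By Lemma 9, with probability $0.99$ one of them is good for $\nu$. Include the point masses at all these draws as candidates, which handles the case $e=0$.

For each batch with $e=\dim W\ge1$ and $N\ge\binom{k_0+e}e$, consider every atlas of Theorem 16. Assign to each of its charts, in all possible ways, an element of an $\epsilon$-net of $\epsilon^{-\gamma}\mathcal K_b$. Restrict these functions to the ranges of the charts and transport the resulting measures back to $V$. Their sum, normalized if it is nonzero, is a candidate.

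For a good batch, the chart domains of any atlas carry all of $\Phi_*\nu$, by Lemma 9. So Theorem 16 shows that some candidate is $O(\epsilon)$-close to $\nu$. By Lemma 19 and $\alpha_e\le\alpha_d$, the logarithm of the number of candidates is $\tilde O(\epsilon^{-(1+\gamma)\alpha_d})$. Apply Fact 20 with fresh draws, and rescale $\epsilon$ and $\gamma$ by constants. ∎

## 6 Learning polynomial images in polynomial time

We work on a real RAM. Arithmetic, comparisons, drawing a uniform real, and finding the real roots of a polynomial of constant degree each take unit time. In this model, a fixed semialgebraic function defined over $\mathbb Q$ can be evaluated in constant time.

*Proof of Theorem 2.* Choose $\nu$, the batches and the point-mass candidates as in Section 5. With $T$ fixed, the conclusion of Lemma 17 is a first-order condition on boundedly many parameters. By semialgebraic choice, the atlas can be taken to be a fixed semialgebraic function of the batch and of the coefficients of $H_1,\dots,H_T$. So the lists in Theorem 16 can be computed in time $\epsilon^{-O(1)}$.

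Put $L=\lceil\epsilon^{-1-\gamma}\rceil$. For each atlas, define a random map $\mathsf R$ on $\mathbb R^d$ as follows.

1. Given $y\in V$, find the chart $\Psi$ whose domain contains $\Phi(y)$.
2. Draw $z$ uniformly from the cell of the $L^e$ grid containing $\Psi(\Phi(y))$.
3. Return $(\Psi\circ\Phi)^{-1}(z)$.

If $y\notin V$ or a step is undefined, return the origin. The candidate for this atlas is $\mathsf R\nu_m$, where $\nu_m$ is the empirical distribution of $m=O(L^d/\epsilon^2)$ fresh draws. The same draws serve for all atlases.

Consider the atlas given by Theorem 16 for $\nu$. By (1), $\|\Pi_Lf_\Psi-f_\Psi\|_1=O(\epsilon)$ for each chart, so $d_{\rm TV}(\mathsf R\nu,\nu)=O(\epsilon)$. The law of $\mathsf R(y)$ depends only on which of $O(L^d)$ bins contains $y$. Hence $d_{\rm TV}(\mathsf R\nu_m,\mathsf R\nu')\le\epsilon$ with probability $0.99$. Since $\mathsf R$ does not increase total variation distance,
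$$d_{\rm TV}(\mathsf R\nu_m,\nu')\le2\,\mathrm{opt}+O(\epsilon).$$

It remains to implement Fact 20. Apart from an atom at the origin, each of these candidates lives on a known semialgebraic set of some dimension $e$. It has an explicit density with respect to $e$-dimensional Hausdorff measure, namely a histogram value times the Jacobian of $\Psi\circ\Phi$. Two candidates of the same dimension are compared through these densities. Candidates of different dimensions are separated by the lower-dimensional set. We use each comparison set both with and without the origin.

Membership in all these sets is decidable in polynomial time. Their probabilities under the candidates can be estimated by sampling, which uses no draws from $\nu'$. The selected candidate has error at most $6\,\mathrm{opt}+O(\epsilon)$. Rescale $\epsilon$ and $\gamma$ to finish. ∎

## 7 Learning quadratic images of convex bodies requires $\tilde\Omega(1/\epsilon^{\alpha_d+2})$ samples

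Repeat a learner $O(\log(1/\epsilon))$ times and return an output within $2\epsilon$ of a majority of the outputs, if there is one. This gives expected error $O(\epsilon)$. So it suffices to prove a lower bound on expected error.

### 7.1 A family of surfaces

Let $K$ be a large power of two. Put $L=K$ if $d=2$, and $L=1$ otherwise. Write points as $(z,t)$, with $z\in[0,1]^{d-1}$ and $t\in\mathbb R$. When $d=1$, omit everything involving $z$.

Divide $[0,1]^{d-1}$ into cubes $S$ of side $1/K$. Choose smooth bumps $0\le b_S\le K^{-2}$, supported in the interior of $S$, with Hessian of norm $O(1)$. We require $b_S=K^{-2}$ on the *core* of $S$, the concentric cube of half its side. For $d=1$ there is a single bump, the constant $K^{-2}$.

For $0\le i<K^2$ and $0\le j<L$, define a plane and a set of *plates* by
$$\lambda_{ij}(z)=\frac i{K^2}+\frac{jz_1}K,\qquad P_{ijS}=\{(z,t):z\in S,\ \lambda_{ij}(z)\le t<\lambda_{ij}(z)+b_S(z)\}.$$
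Each plate has volume at most $K^{-d-1}$. Let $Y$ be the set of points with $z$ in a core, $z_1\le1/2$ and $1/2\le t<1$. It has volume $\Omega(1)$, and each of its points lies in exactly $L$ plates, one for each $j$.

Put $I=K^{d+11}$. Let $\theta$ assign a multiple of $1/I$ in $[0,1]$ to each plate. Form the functions
$$\lambda_{ij}+\sum_Sb_S\,\mathbf 1[\theta_{ijS}<u/I]\qquad(\text{all }i,j,\text{ and }1\le u\le I),$$
and add equally many copies of the zero function. This gives $2K^2LI=2^s$ functions, where $s=O(\log K)$. Index them as $\psi_\sigma$ for $\sigma\in\{\pm1\}^s$. They take values in $[0,2]$ and have Hessians of norm $O(1)$. Moreover,
$$2^{-s}\sum_\sigma\mathbf 1[t\ge\psi_\sigma(z)]=g_*(z,t)+a\sum_P\theta_P\mathbf 1_P(z,t),\qquad a=\frac1{2K^2L}.\tag{6}$$
Here $g_*$ does not depend on $\theta$, and $g_*\ge1/2$ for $t\ge0$.

### 7.2 Membership in $\mathcal P(d,2)$

For $x\in Q_s$, put
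$$w(x)=\max_i\,(3-12s^2x_i^2),\qquad\psi(x,z)=\max\{w(x),\ \psi_{\mathrm{sign}(x)}(z)\}.$$
Near a point with some $x_i=0$ we have $w>2$, so $\psi=w$ there. Thus $\psi$ is locally a maximum of smooth functions whose Hessians have norm $O(s^2)$. For a suitable $B=O(s^2)$, the function $\psi+B(|x|^2+|z|^2)$ is locally convex, hence convex.

Let $X$ be uniform on the convex body
$$\big\{(x,z,\zeta)\in Q_s\times[0,1]^{d-1}\times\mathbb R:\ \psi(x,z)+B(|x|^2+|z|^2)\le\zeta\le B(s+d)+3\big\},$$
and let
$$p(x,z,\zeta)=\big(z,\ \zeta-B(|x|^2+|z|^2)\big).$$
The density of $p(X)$ is $f_\theta=g_\theta/Z_\theta$, where $Z_\theta=\int g_\theta$ and, for uniform $x\in Q_s$,
$$g_\theta(z,t)=\Pr_x\big[\psi(x,z)\le t\le3+B(s+d-|x|^2-|z|^2)\big].$$

This function vanishes for $t<0$, and does not depend on $\theta$ for $t>2$. For $0\le t\le2$, the upper constraint is inactive. Since $w(x)$ is independent of $\mathrm{sign}(x)$, equation (6) gives
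$$g_\theta=\omega(t)\Big(g_*+a\sum_P\theta_P\mathbf 1_P\Big),\qquad\omega(t)=\Pr[w(x)\le t]\ge\Big(1-\frac1{2s}\Big)^s\ge\frac12.\tag{7}$$
So $1/4\le g_\theta\le1$ in this range, and $1/2\le Z_\theta=O(s^3)$.

Use (7) to extend the definitions of $g_\theta$ and $f_\theta$ to all $\theta$ with entries in $[0,1]$. Rounding $\theta$ to multiples of $1/I$ changes $f_\theta$ by $O(1/I)$ in $L_1$.

### 7.3 A perturbation that is hard to detect

Fix $y\in Y$, and put $\tau=c_0/\sqrt L$ for a small constant $c_0$. Given $\theta$ with entries in $[0,1/2]$, obtain $\theta'$ by adding $\tau$ at the $L$ plates containing $y$.

**Lemma 21.** *There is $\Delta=\Theta(a\sqrt L/s^3)$ such that, for all such $y$ and $\theta$,*
$$f_{\theta'}(y)-f_\theta(y)\ge\Delta,\qquad\big\|\sqrt{f_{\theta'}}-\sqrt{f_\theta}\big\|_2^2=O(a^2K^{-d-1}\log K).$$

*Proof.* By (7), $g_{\theta'}-g_\theta=\omega a\tau\sum_{P\ni y}\mathbf 1_P$. Its value at $y$ is at least $a\tau L/2$, and its integral is at most $a\tau LK^{-d-1}$. Since $f_\theta(y)\le2$,
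$$f_{\theta'}(y)-f_\theta(y)\ge\frac{a\tau L\,(1/2-2K^{-d-1})}{Z_{\theta'}}.$$
This gives the first bound.

When $d=2$, plates with slope indices $j\ne j'$ intersect in area $O(K^{-3}/|j-j'|)$. When $d\ne2$, only one plate contains $y$. In both cases,
$$\|g_{\theta'}-g_\theta\|_2^2\le a^2\tau^2\sum_{P,P'\ni y}\mathrm{vol}(P\cap P')=O(a^2K^{-d-1}\log K).$$
Both functions are at least $1/4$ wherever they differ, and both have integral at least $1/2$. Taking square roots and normalizing therefore costs only a constant factor. ∎

### 7.4 Completing the proof

Draw the entries of $\theta$ independently from the density $4\sin^2(2\pi u)$ on $[0,1/2]$. The square root of this density is Lipschitz, so shifting it by $\tau$ has squared Hellinger cost $O(\tau^2)$. We shift $L$ entries, and $L\tau^2=c_0^2$. For small $c_0$, the laws of $\theta$ and $\theta'$ are therefore within $1/10$ in total variation.

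Suppose an estimator uses
$$m\le\frac{c\,K^{d+1}}{a^2\log K}=\Theta\Big(\frac{K^{d+5}L^2}{\log K}\Big)$$
draws, for a small constant $c$. Let $\hat f$ be the density of the absolutely continuous part of its output. By Lemma 21, the laws of the sample under $f_\theta$ and $f_{\theta'}$ are within $1/10$.

Let $\rho(\theta)$ be the probability, under $f_\theta$, that $|\hat f(y)-f_\theta(y)|<\Delta/2$. The events for $\theta$ and $\theta'$ are disjoint, so $\rho(\theta)+\rho(\theta')\le1.1$. Also $\mathbb E\rho(\theta')\ge\mathbb E\rho(\theta)-0.1$. Hence $\mathbb E\rho(\theta)\le0.6$, and
$$\mathbb E|\hat f(y)-f_\theta(y)|\ge\Delta/5.$$
Integrating over $y\in Y$ shows that the expected error is $\Omega(\Delta)$. Rounding $\theta$ changes the expected error by $O((m+1)/I)=o(\Delta)$. So the same bound holds for some quadratic image of a convex body from Section 7.2.

Thus expected error below a quantity of order $\tilde\Theta(K^{-2}L^{-1/2})$ requires $\tilde\Omega(K^{d+5}L^2)$ draws. For $d\ne2$ we have $L=1$, which gives the exponent $(d+5)/2$. For $d=2$ we have $L=K$, so error $\tilde\Theta(K^{-5/2})$ requires $\tilde\Omega(K^9)$ draws, which gives the exponent $18/5$. The convex body has dimension $s+d=O(\log(1/\epsilon))$. This proves Theorem 3. ∎
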